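\documentclass[british]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tp}{\tilde{\pi}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Global Stochastic Optimization with a Fixed Number of Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gerber and Douc proposed to maximize an expected log-likelihood online by running a particle filter on a sequence of perturbed posterior distributions. They proved that this sequence, which corresponds to infinitely many particles, concentrates on the global maximizer. We prove that, on a bounded parameter space, the particle filter itself does so with any fixed number $N\geq2$ of particles, provided that it resamples only before its Student's $t$ moves and that these moves have heavy enough tails. The condition on the tails is sharp. For a suitable schedule the averaged estimator converges at the optimal $t^{-1/2}$ rate, and three particles suffice in every dimension. We also obtain consistency uniformly in $N$, and we remove three of the six assumptions and three of the four conditions from the original theorem.
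\end{abstract}

\section{Introduction}

\subsection{Set-up and problem formulation}

Consider i.i.d.\ observations $(Y_t)_{t\geq1}$ and a possibly misspecified model $\{f_\theta,\,\theta\in\Theta\}$, where $\Theta\subseteq\R^d$ is a Borel set. We suppose that $\theta\mapsto\E\{\log f_\theta(Y_1)\}$ has a unique maximizer $\theta_\star$, at which it is finite. This function may have many local modes. The task is to estimate $\theta_\star$ with a bounded amount of memory and of computation per observation.

The G-PFSO method of \citet{GD}, hereafter GD, rests on distributions $\tp_t$ obtained by alternating Bayes updates with random perturbations of size $h_t\to0$. The perturbations are Gaussian, except at sparse times $t_p$ where they follow a Student's $t$-distribution with $\nu$ degrees of freedom. Theorem 1 of GD states that $\tp_t$ converges in probability to the Dirac mass at $\theta_\star$.

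What one computes, however, is an $N$-particle approximation $\tp_t^N$, and the cost per observation is bounded only if $N$ is fixed. The theorem of GD gives no information on $\tp^N_t$ in this regime. They leave its analysis open, and conjecture that the averaged estimator $\bar\theta^N_t$ converges at rate $t^{-1/2}$ when $h_t=t^{-1/2}$, $\nu\leq2$ and $N$ is large enough.

\subsection{Contribution of the paper}

We study the particle filter for $(\tp_t)_{t\geq1}$ that resamples at the times $t_p$. Let $h_t=t^{-\alpha}$ and let $t_{p+1}-t_p$ be of order $t_p^\varrho$, possibly times $\log t_p$.

Theorem \ref{thm:1} first proves the conclusion of GD under weaker hypotheses, with $\Theta$ possibly unbounded. It then shows that, for bounded $\Theta$ and small $\nu$, the same hypotheses on the model make $\tp^N_t$ consistent uniformly in $N\geq2$.

Theorem \ref{thm:2} gives the exact range of $\nu$ for regular models. If $\alpha\nu+\varrho\leq1$ then $\tp_t^N$ is consistent for every $N\geq2$. Otherwise each regular local mode traps the particles with positive probability. In the first case the resampled particles converge almost surely if and only if $N\alpha\nu+\varrho>1$.

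Theorem \ref{thm:3} gives rates when $\varrho=\alpha$. With $N$ fixed, the particles are at distance $O_\P(h_t^{1/2})$ from $\theta_\star$, and $\|\bar\theta_t^N-\theta_\star\|=O_\P(t^{-1/2}+h_t)$.

\subsection{Scope of the theoretical analysis}

Our filter has the same target, moves and weights as Algorithm 1 of GD, but that algorithm resamples whenever the effective sample size is small. We therefore obtain the conjectured rate for a different choice of resampling times, and we do not settle the conjecture for the adaptive rule. Remark \ref{rem:every} shows that the choice of these times matters. All our results for finite $N$ assume that $\Theta$ is bounded. We never use that $f_\theta$ integrates to one, so the results also cover the minimization of an expected loss.

\subsection{Additional notation and outline of the paper}

We write $B_r(\theta)$ for the open Euclidean ball, $V_\epsilon=\Theta\setminus B_\epsilon(\theta_\star)$, and $\E(G)$ for $\E\{G(Y_1)\}$. We set $f_\theta=0$ for $\theta\notin\Theta$ and define
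\[
g_\theta=\log(f_\theta/f_{\theta_\star}),\qquad K(\theta)=-\E(g_\theta).
\]
The notation $a\asymp b$ means that $a/b$ is bounded away from $0$ and $\infty$. Random probability measures $\mu_t$ on $\Theta$ are \emph{consistent} if $\E\{\mu_t(V_\epsilon)\}\to0$ for all $\epsilon>0$, that is, if $\mu_t\Rightarrow\delta_{\theta_\star}$ in probability.

Section \ref{sec:algo} describes the algorithm and related work, Section \ref{sec:main} states the results and Section \ref{sec:future} concludes. The proofs are in Appendix \ref{app}.

\section{Particle filter optimization with sparse resampling}\label{sec:algo}

\subsection{The sequence $(\tp_t)_{t\geq1}$}

Fix $\nu>0$, a positive definite matrix $\Sigma$, positive numbers $h_t\to0$ and integers $1\leq t_0<t_1<\cdots$. Put
\[
k_p=t_{p+1}-t_p,\qquad \eta_p=h_{t_p},\qquad \sigma_p^2=\sum_{t_p<s<t_{p+1}}h_s^2,
\]
and assume that $k_p\to\infty$. The kernel $\widetilde M_t(\theta,\cdot)$ is the Student's distribution $t_{d,\nu}(\theta,h_t^2\Sigma)$ if $t$ is one of the $t_p$, and $\mathcal N_d(\theta,h_t^2\Sigma)$ otherwise. Starting from a distribution $\tp_0$ on $\Theta$, GD define
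\[
\tp_1(\dd\theta)\propto f_\theta(Y_1)\tp_0(\dd\theta),\qquad
\tp_t(\dd\theta)\propto f_\theta(Y_t)\int\tp_{t-1}(\dd\theta')\widetilde M_{t-1}(\theta',\dd\theta),\quad t\geq2 .
\]
Like them, we assume that these distributions are well defined.

\subsection{The algorithm}

Fix any point $\theta_\circ\in\Theta$. The operations below are carried out independently for $n=1,\dots,N$.
\begin{enumerate}
\item Draw $\theta_1^n\sim\tp_0$, and set $w_1^n=f_{\theta_1^n}(Y_1)$ and $t=1$.
\item Set $W_t^n=w_t^n/\sum_lw_t^l$ and $\tp^N_t=\sum_nW_t^n\delta_{\theta_t^n}$. If all the weights vanish, set instead $W_t^n=0$ and $\tp_t^N=\delta_{\theta_\circ}$.
\item If $t=t_p$ for some $p$, draw $\xi_p^n\sim\tp_t^N$ and $\theta^n_{t+1}\sim\widetilde M_t(\xi_p^n,\cdot)$, and set $w^n_{t+1}=f_{\theta^n_{t+1}}(Y_{t+1})$. Otherwise draw $\theta^n_{t+1}\sim\widetilde M_t(\theta_t^n,\cdot)$ and set $w_{t+1}^n=w_t^nf_{\theta^n_{t+1}}(Y_{t+1})$.
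\item Increase $t$ by one and return to Step 2.
\end{enumerate}
The estimators are those of GD, namely $\tilde\theta_t^N=\int\theta\,\tp_t^N(\dd\theta)$ and its average $\bar\theta_t^N=t^{-1}\sum_{s\leq t}\tilde\theta_s^N$ in the sense of \citet{PJ}.

\subsection{Related approaches}

\citet{CGAD} extend the consistency theorem of GD to state-space models with a compact parameter space. For the particle approximation they obtain an error bound $C_tN^{-1/2}+\epsilon_t$ with $\epsilon_t\to0$, and leave the growth of $C_t$ open. Time-uniform bounds for jittered filters are proved by \citet{CM} under stability assumptions, and \citet{DMG} control whole trajectories of a particle filter with a number of particles logarithmic in the horizon. Such bounds become small as $N$ grows. They do not give consistency for fixed $N$.

The closest result with a fixed number of particles is that of \citet{GH}. Their algorithm converges almost surely, on $\R^d$, at rate $t^{-1/2}$ up to a logarithmic factor. It uses a specially designed grid of at least $2^d$ points and an auxiliary particle system. The idea of selecting particles only at the ends of growing blocks of observations is already present in their work. For noise-free objectives on a finite set, \citet{Cerf} proves that a genetic algorithm with vanishing mutation and increasing selection finds the global maxima once the population exceeds a problem-dependent size.

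Our proofs borrow the covering argument of \citet{Wald}, the covariance formula for selection of \citet{Price}, Lindeberg's replacement method and the contraction argument of \citet{HM}. The use of the Student's $t$ move to bound from below the mass near $\theta_\star$ is taken from GD.

\section{Theoretical analysis}\label{sec:main}

\subsection{Assumptions on the statistical model}

\begin{assumption}\label{A1}
There are $\delta_\star>0$ and an integrable function $m\geq0$ such that $B_{\delta_\star}(\theta_\star)\subset\Theta$ and, almost surely, $|g_\theta(Y_1)-g_{\theta'}(Y_1)|\leq m(Y_1)\|\theta-\theta'\|$ for all $\theta,\theta'$ in this ball.
\end{assumption}

\begin{assumption}\label{A2}
\begin{enumerate}[(a)]
\item There is an integrable $G_0$ with $\sup_{\theta\in\Theta}\E(e^{g_\theta-G_0})\leq1$.
\item For every $\epsilon>0$ there are $\gamma>0$ and finitely many integrable functions $G_1,G_2,\dots$ with negative means such that each $\theta\in V_\epsilon$ satisfies $\sup_{\theta'\in B_\gamma(\theta)}\E(e^{g_{\theta'}-G_j})\leq1$ for some $j\geq1$.
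\end{enumerate}
\end{assumption}

Assumption \ref{A1} is Assumption 1 of GD with one moment instead of two. It makes explicit that $\theta_\star$ is an interior point, which their proof also uses. The next result shows that their Assumptions 4 and 5 imply Assumption \ref{A2}.

\begin{proposition}\label{prop:A2}
Suppose that one of $\E(\sup_\Theta\log f_\theta)$, $\sup_\Theta\E(f_\theta/f_{\theta_\star})$ and $\sup_\Theta\E(f_\theta)$ is finite, and that some set $A$ satisfies one of
\[
\E\Big(\sup_{\theta\notin A}g_\theta\Big)<0,\qquad \sup_{\theta\notin A}\E(f_\theta/f_{\theta_\star})<1,\qquad \log\sup_{\theta\notin A}\E(f_\theta)<\E(\log f_{\theta_\star}).
\]
Suppose also that the points of $\Theta$ within some distance $\gamma_0>0$ of $A$ lie in a compact set $\tilde A\subset\Theta$, that $\theta\mapsto f_\theta(Y_1)$ is almost surely continuous on $\tilde A$, and that $\sup_{\theta\in\tilde A,\|v\|<\gamma_0}\log^+(f_{\theta+v}/f_\theta)$ is integrable. Then Assumption \ref{A2} holds.
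\end{proposition}

The last two assumptions are not needed for Theorem \ref{thm:1}.

\begin{assumption}\label{A3}
The functions $m$ and $G_j$, $j\geq1$, can be chosen with moments of all orders. On $B_{\delta_\star}(\theta_\star)$ the function $K$ is twice continuously differentiable and has no stationary point other than $\theta_\star$.
\end{assumption}

\begin{assumption}\label{A4}
We have $\E(e^{cm})<\infty$ for some $c>0$. For a positive definite matrix $H$ and some matrix $\Lambda$, as $x,x'\to0$,
\[
K(\theta_\star+x)=\tfrac12x^\top Hx+O(\|x\|^3),\qquad \E(g_{\theta_\star+x}\,g_{\theta_\star+x'})=x^\top\Lambda x'+O(\|x\|^3+\|x'\|^3).
\]
\end{assumption}

We call $\theta_\dagger\neq\theta_\star$ a \emph{regular local mode} if the model restricted to some ball centred at $\theta_\dagger$ satisfies Assumptions \ref{A1}--\ref{A3} with $\theta_\dagger$ in place of $\theta_\star$.

\subsection{Main results}

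For $\alpha>0$ and $\varrho\in(0,1)$, an \emph{$(\alpha,\varrho)$-schedule} is one with $h_t=t^{-\alpha}$ and $k_p\asymp t_p^\varrho(\log t_p)^\ell$ as $p\to\infty$, where $\ell\in\{0,1\}$. The schedules in Corollary 1 of GD have $\ell=1$ and $\varrho<\alpha$. Comparison with $\sum_tt^{-\alpha x-\varrho}(\log t)^{-\ell}$ gives, for $x>0$,
\begin{equation}\label{eq:series}
\sum_p\eta_p^x=\infty\quad\Longleftrightarrow\quad\alpha x+\varrho\leq1 .
\end{equation}

\begin{theorem}\label{thm:1}
Let Assumptions \ref{A1}--\ref{A2} hold.
\begin{enumerate}[(i)]
\item If $k_p^{-1}\log\eta_p\to0$ and $k_p\sigma_p^2\to0$, then $\tp_t$ is consistent.
\item If $\Theta$ is bounded then, for any $(\alpha,\varrho)$-schedule with $\varrho<\alpha$, $\nu\leq1/2$ and $\alpha\nu+\varrho\leq1$,
\[
\lim_{t\to\infty}\ \sup_{N\geq2}\ \E\{\tp^N_t(V_\epsilon)\}=0\qquad\text{for all }\epsilon>0 .
\]
\end{enumerate}
\end{theorem}

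\begin{remark}
Part (i) is Theorem 1 of GD without their Assumptions 2, 3 and 6 and without their Conditions 2--4. In particular, an unbounded $\Theta$ no longer calls for a relation between the learning rate and the tails of the model.
\end{remark}

\begin{remark}
If $\theta\mapsto f_\theta(y)$ is bounded for each $y$, then $\tp_t^N\Rightarrow\tp_t$ in probability as $N\to\infty$ for fixed $t$ \citep[Chap.~11]{CP}. In the setting of part (ii) it follows that the expected Prohorov distance between $\tp_t^N$ and $\tp_t$ tends to zero uniformly in $t$.
\end{remark}

\begin{theorem}\label{thm:2}
Let $\Theta$ be bounded and let Assumptions \ref{A1}--\ref{A3} hold. Fix $N\geq2$ and an $(\alpha,\varrho)$-schedule with $\varrho<2\alpha$.
\begin{enumerate}[(i)]
\item If $\alpha\nu+\varrho\leq1$, then $\tp_t^N$ is consistent.
\item If $\alpha\nu+\varrho\leq1$, then the event $\{\max_n\|\xi_p^n-\theta_\star\|\to0\}$ has probability one when $N\alpha\nu+\varrho>1$, and probability zero otherwise.
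\item If $\alpha\nu+\varrho>1$ and there is a regular local mode, then $\tp_t^N$ is not consistent: for some $\epsilon>0$, with positive probability $\tp^N_t(V_\epsilon)=1$ for all large $t$.
\end{enumerate}
\end{theorem}

\begin{remark}
Appendix B of GD proposes $\alpha\nu\leq1$ as a condition against trapping. The series in their argument runs over the times $t_p$ only, so by \eqref{eq:series} its divergence requires $\alpha\nu+\varrho\leq1$.
\end{remark}

\begin{remark}\label{rem:every}
Let $\varrho<\alpha$ and $\alpha\nu+\varrho\leq1$, and suppose that we resampled at every step. Then almost sure convergence would fail for every $N$. Indeed, if all particles are near $\theta_\star$ at time $t_p$, then with probability at least $c\eta_p^\nu$ one of them jumps to distance about $\delta_\star/2$ and, after one observation, becomes the ancestor of all the others. The Gaussian moves up to time $t_{p+1}$ then displace the particles by only $O_\P(k_p\eta_p)=o_\P(1)$. By \eqref{eq:series} and the conditional Borel--Cantelli lemma, the particles cannot stay near $\theta_\star$ at all the times $t_p$.
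\end{remark}

\begin{theorem}\label{thm:3}
Let $\Theta$ be bounded and let Assumptions \ref{A1}--\ref{A4} hold. Let $h_t=t^{-\alpha}$ with $\alpha\in(0,2/3)$, let $k_p\asymp t_p^\alpha$, and fix $N$ and $\nu$ such that $\nu\leq(1-\alpha)/\alpha<N\nu/2$. Then
\[
\max_n\|\theta_t^n-\theta_\star\|=O_\P(t^{-\alpha/2}),\qquad \|\bar\theta_t^N-\theta_\star\|=O_\P(t^{-1/2}+t^{-\alpha}).
\]
\end{theorem}

\subsection{Application of Theorems \ref{thm:2} and \ref{thm:3}}

For the learning rate recommended by GD we obtain the following dichotomy.

\begin{corollary}\label{cor}
Let $\Theta$ be bounded, let Assumptions \ref{A1}--\ref{A4} hold, and take $h_t=t^{-1/2}$ and $t_p=(p+1)^2$. If $\nu\leq1$ and $N>2/\nu$, then $\|\bar\theta_t^N-\theta_\star\|=O_\P(t^{-1/2})$. If $\nu>1$ and there is a regular local mode, then $\tp^N_t$ is inconsistent for every $N\geq2$.
\end{corollary}

Thus three particles and Cauchy moves give the optimal rate for any $d$. The assumptions hold, for instance, if $\Theta$ is compact and convex, the first three derivatives of $\theta\mapsto\log f_\theta(y)$ are uniformly bounded, and $\theta_\star$ is an interior point with a non-singular Hessian. This includes the computation of a non-degenerate maximum likelihood estimator in a smooth positive model, with $Y_t$ drawn from the empirical distribution of the data.

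\section{Future work and practical recommendations}\label{sec:future}

Corollary \ref{cor} suggests taking $h_t=t^{-1/2}$, $t_p=(p+1)^2$ and $\nu\leq1$. It should not be read as advice to use very few particles. The chance of a jump into a given distant mode during block $p$ is of order $N\eta_p^\nu$, with a constant that can be very small in high dimension. Three questions remain open: the behaviour of the filter under adaptive resampling, the limit distribution of $t^{1/2}(\bar\theta^N_t-\theta_\star)$, and the case of finite $N$ with unbounded $\Theta$.

\appendix
\section{Appendix: Proofs}\label{app}

\subsection{Roadmap}

Section \ref{sub:prelim} gives two estimates for a single block of observations, from which Theorem \ref{thm:1} is derived in Section \ref{sub:p1}. The main step for Theorem \ref{thm:2} is Lemma \ref{lem:cycle}, which shows that selection outweighs the random moves even when $N=2$. Theorem \ref{thm:3} is proved in Section \ref{sub:p3}. There we show that the particle system forgets its past geometrically fast, and that its dynamics are nearly invariant under reflection about $\theta_\star$.

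\subsection{Additional notation and conventions}

We take $\theta_\star=0$ and write $B_r=B_r(0)$. The constants $c,C>0$ may change from line to line, and estimates are meant for large $p$. Block $p$ is $I_p=\{t_p+1,\dots,t_{p+1}\}$. For $t\in I_p$ we put $S_t(G)=\sum_{s=t_p+1}^tG(Y_s)$. The $\sigma$-algebra $\F_p$ contains everything up to and including $\xi_p=(\xi_p^1,\dots,\xi_p^N)$. In block $p$ the path of particle $n$ is
\[
\theta_s^n=x_p^n+\Gamma_s^n,\qquad x_p^n=\xi_p^n+J_p^n,
\]
where the jump $J_p^n$ has law $t_{d,\nu}(0,\eta_p^2\Sigma)$ and $\Gamma^n$ is a Gaussian random walk with $\Gamma^n_{t_p+1}=0$. Let $\Gamma_p^{n,*}=\max_{s\in I_p}\|\Gamma_s^n\|$. The jumps, walks and observations of the block are independent of each other and of $\F_p$.

The density of $J_p^n$ is within constant factors of $\eta_p^\nu(\eta_p+\|x\|)^{-\nu-d}$. Together with Doob's inequality this gives, for a fixed ball $B$ and uniformly for $\xi$ in a bounded set,
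\begin{equation}\label{eq:tails}
\P(\|J_p^n\|>r)\leq C(\eta_p/r)^\nu,\quad \P(\xi+J_p^n\in B)\geq c\eta_p^\nu,\quad \P(\Gamma_p^{n,*}>r)\leq Ce^{-cr^2/\sigma_p^2}.
\end{equation}

After division by a common factor, $\log w_t^n=\sum_{s=t_p+1}^tg_{\theta_s^n}(Y_s)$. Given the paths, this is a sum of independent variables. For independent centred variables $Z_1,\dots,Z_u$ we use two standard bounds. The Marcinkiewicz--Zygmund inequality gives $\|\sum Z_i\|_{L^q}\leq C_qu^{1/2}\max\|Z_i\|_{L^q}$ for $q\geq2$. Bernstein's inequality gives $\P(\sum Z_i\geq ury)\leq2e^{-cu(y^2\wedge y)}$ if $\E e^{|Z_i|/r}\leq2$ for all $i$ \citep[Theorem 2.8.1]{Ver}.

\subsection{Proof of Proposition \ref{prop:A2}}

For a set $E$, let $G$ be one of the functions
\[
\sup_{\theta\in E}g_\theta,\qquad\log\sup_{\theta\in E}\E(f_\theta/f_{\theta_\star}),\qquad\log\sup_{\theta\in E}\E(f_\theta)-\log f_{\theta_\star},
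\]
truncated from below at a large negative level. Then $\sup_{\theta\in E}\E(e^{g_\theta-G})\leq1$. Taking $E=\Theta$ gives (a). Taking $E=A^c$ gives an integrable function with negative mean that serves for all $\theta$ at distance more than $\gamma_0/2$ from $A$.

The other points of $V_\epsilon$ form a compact set. For each of them, $\sup_{\theta'\in B_r(\theta)}g_{\theta'}$ has an integrable positive part for small $r$, and decreases to $g_\theta$ as $r\downarrow0$. It therefore has a negative mean for some $r=r(\theta)$, also after truncation from below. Finitely many of the balls $B_{r(\theta)/2}(\theta)$ cover the compact set, and (b) follows.\qed

\subsection{Preliminary results}\label{sub:prelim}

In the first lemma we allow $N=\infty$, with $\tp_t^\infty=\tp_t$. An average over particles then means an integral over $\xi^1_p\sim\tp_{t_p}$, $J^1_p$ and $\Gamma^1$, the observations being held fixed.

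\begin{lemma}\label{lem:block}
Let Assumptions \ref{A1}--\ref{A2} hold, let $k_p\sigma_p^2\to0$ and fix $\epsilon>0$. There are $\delta\in(0,\epsilon)$ and finitely many integrable functions $X_j$ with negative means for which the following holds. Let $Q_t=\sum_je^{S_t(X_j)}$, and let $F_p$ be the proportion of paths that stay in $B_\delta$ during block $p$. Then for $t\in I_p$ and every $N$,
\[
F_p\,\tp_t^N(V_\epsilon)\leq Q_tU_t\,\tp_t^N(B_\epsilon),
\]
where $U_t\geq0$ satisfies $\E(U_t\mid\F_p)\leq2$ and $\E(U_t)\leq\P(\|x_p^1\|\geq\epsilon/2)+e^{-k_p}$.
\end{lemma}

\begin{proof}
Apply Assumption \ref{A2}(b) to $\epsilon/2$, with $\gamma\leq\epsilon/2$. Choose $\delta<\epsilon\wedge\delta_\star$ and $A>0$ so that $X_j=G_j+\delta m$, $j\geq1$, and $X_0=G_0+\delta m-A$ have negative means. Let $U_t$ be the average over $n$ of
\[
w_t^n\,e^{\delta S_t(m)}\,Q_t^{-1}\,\ind(\theta_t^n\in V_\epsilon).
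\]
A path in $B_\delta$ has $w_t^n\geq e^{-\delta S_t(m)}$, which gives the first inequality. Now condition on the path. If $\Gamma_p^{n,*}<\gamma$, the displayed variable vanishes unless $x_p^n\in V_{\epsilon/2}$, and in that case its mean is at most one by Assumption \ref{A2}(b). If $\Gamma_p^{n,*}\geq\gamma$, its mean is at most $e^{Ak_p}$ by Assumption \ref{A2}(a). The latter event has probability at most $Ce^{-c/\sigma_p^2}\leq e^{-(A+1)k_p}$.
\end{proof}

It follows that \emph{Theorem \ref{thm:1} need only be proved along the times $t_p$}. Indeed, if $\xi_p^1\to0$ in probability then $\E(U_t)\to0$ and $\E(F_p)\to1$, while $(Q_t)$ is tight by the strong law of large numbers. This argument is uniform in $N$.

We now consider an $(\alpha,\varrho)$-schedule with $\varrho<2\alpha$, and fix $\iota>0$ such that
\[
k_p^{-1/2}+\sigma_p+\E(\|J_p^1\|\wedge1)=O(t_p^{-5\iota}).
\]
A quantity is \emph{negligible} if it is $O(t_p^{-A})$ for every $A$, uniformly in the conditioning. By Jensen's inequality, Assumption \ref{A2}(b) implies that $K\geq-\max_{j\geq1}\E(G_j)>0$ on $V_\epsilon$. For $\epsilon=\delta_\star/2$ denote this lower bound by $4\kappa_0$, and set
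\[
\phi=K\wedge\kappa_0,\qquad M_p=\max_n\phi(\xi_p^n).
\]
The function $\phi$ equals $\kappa_0$ outside $B_{\delta_\star/2}$ and is Lipschitz on $\R^d$. Moreover, $M_p\to0$ if and only if $\max_n\|\xi_p^n\|\to0$.

\begin{lemma}\label{lem:sel}
Let Assumptions \ref{A1}--\ref{A2} hold and put
\[
\Pi_p(\varepsilon)=\P\big\{M_{p+1}>\min_n\phi(x_p^n)+\varepsilon\ \big|\ \F_p,J_p^1,\dots,J_p^N\big\}.
\]
\begin{enumerate}[(a)]
\item There are constants $\varepsilon_p\to0$ such that $\Pi_p(\varepsilon_p)\leq\varepsilon_p$ for all $N\leq\eta_p^{-2\nu}$.
\item Under Assumption \ref{A3} and for fixed $N$, $\Pi_p(t_p^{-3\iota})$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varepsilon\geq t_p^{-3\iota}$ and $\mu=\min_n\phi(x_p^n)$. We may assume that $\mu+\varepsilon<\kappa_0$. Write $k=k_p$, $S=S_{t_{p+1}}$ and $w^n=w^n_{t_{p+1}}$, and consider the event on which
\begin{itemize}
\item $\max_n\Gamma_p^{n,*}\leq t_p^{-4\iota}$ and $S(m)\leq k\{\E(m)+1\}$;
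\item $|k^{-1}S(g_{x_p^n})+K(x_p^n)|\leq\varepsilon/4$ whenever $x_p^n\in B_{\delta_\star/2}$;
\item $w^n\leq e^{-2\kappa_0k}$ for all other $n$.
\end{itemize}
On this event $|k^{-1}\log w^n+K(x_p^n)|\leq\varepsilon/3$ whenever $x_p^n\in B_{\delta_\star/2}$. So some particle has $\log w^n\geq-k(\mu+\varepsilon/3)$, while every particle with $\phi(\theta^n_{t_{p+1}})>\mu+\varepsilon$ has $\log w^n\leq-k(\mu+\varepsilon/2)$. One of the latter is resampled with probability at most $N^2e^{-k\varepsilon/6}$.

By \eqref{eq:tails} the bound on the walks fails with negligible probability. When it holds, Assumption \ref{A2}(b) and Markov's inequality show that the third requirement fails with probability at most $Ne^{-\kappa_0k}+\sum_{j\geq1}\P\{S(G_j)>-3\kappa_0k\}$. For fixed $\varepsilon$ all the remaining probabilities tend to zero by the law of large numbers, which is uniform over $B_{\delta_\star/2}$ by Assumption \ref{A1}. Letting $\varepsilon$ decrease slowly gives (a). Under Assumption \ref{A3} these probabilities are negligible for $\varepsilon=t_p^{-3\iota}$ by the Marcinkiewicz--Zygmund inequality, which gives (b).
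\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}\label{sub:p1}

\paragraph{Part (i).}
Let $\omega_p=\tp_{t_p}(V_\epsilon)/\tp_{t_p}(B_\epsilon)$, which is almost surely finite for $p\geq1$. By \eqref{eq:tails} we have $F_p\geq c\eta_p^\nu\tp_{t_p}(B_\epsilon)$. Lemma \ref{lem:block} then gives $\omega_{p+1}\leq A_p(1+\omega_p)$ with $A_p=C\eta_p^{-\nu}Q_{t_{p+1}}U_{t_{p+1}}$. Hence, for a fixed large $p_0$,
\[
\omega_{p+1}\leq(1+\omega_{p_0})\sum_{q=p_0}^pA_q\cdots A_p .
\]

By truncation we can write $X_j\leq X_j'+X''$, where the $X_j'$ are bounded, $X''$ is integrable, and all have negative means. Define $A_q'$ as $A_q$, but with $X'_j$ in place of $X_j$ in the factor $Q_{t_{q+1}}$. Then
\[
A_q\cdots A_p\leq A'_q\cdots A_p'\,\exp\Big\{\max_{u\leq t_{p+1}}\sum_{s=u}^{t_{p+1}}X''(Y_s)\Big\}.
\]
The last factor is tight in $p$, by time reversal and the strong law of large numbers.

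Choose $\lambda\in(0,1/2]$ with $\E(e^{2\lambda X'_j})<1$ for all $j$. By the Cauchy--Schwarz inequality,
\[
\E\{(A_q')^\lambda\mid\F_q\}\leq a_q:=C\eta_q^{-\lambda\nu}e^{-ck_q}\to0 .
\]
Therefore $\E\{(\sum_qA_q'\cdots A_p')^\lambda\}\leq\sum_qa_q\cdots a_p\to0$, and $\omega_p\to0$ in probability.

\paragraph{Part (ii).}
Here the constants and the $o(1)$ terms do not depend on $N$. The hypotheses give $k_p\sigma_p^2\to0$ and $\sigma_p=o(\eta_p^{1/2})=o(\eta_p^\nu)$.

Suppose first that $N>\eta_p^{-2\nu}$. Since $\Theta$ is bounded, \eqref{eq:tails} and Chebyshev's inequality give $F_p\geq c\eta_p^\nu$ with probability at least $1-C\eta_p^\nu$. As $\eta_p^{-\nu}Q_{t_{p+1}}\to0$ in probability, Lemma \ref{lem:block} shows that $\E\{\tp^N_{t_{p+1}}(V_\epsilon)\}\to0$ uniformly over these $N$.

Suppose now that $N\leq\eta_p^{-2\nu}$, and put $z_p=N\eta_p^\nu$. We always have
\[
M_{p+1}\leq M_p+C\max_n(\|J_p^n\|+\Gamma_p^{n,*}).
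\]
This includes the case where all weights vanish, since then either $M_p=\kappa_0$ or the maximum is at least $\delta_\star/2$. Combining this with Lemma \ref{lem:sel}(a), the mean of $(M_{p+1}-M_p)^+$ given $\F_p$ and the jumps is at most
\[
C\min\Big\{\max_n\|J_p^n\|+N\sigma_p,\ \varepsilon_p+\min_n(\|J_p^n\|\wedge1)\Big\}.
\]
The second entry has mean $o(1)$. The minimum is also at most $N\sigma_p+\sum_n\|J_p^n\|\wedge\upsilon_n$, where $\upsilon_n=\varepsilon_p+\|J_p^{n'}\|\wedge1$ for some $n'\neq n$. By independence and \eqref{eq:tails},
\[
\E(\|J_p^n\|\wedge\upsilon_n)\leq C\eta_p^\nu\,\E(\upsilon_n^{1-\nu})=o(\eta_p^\nu).
\]
Hence $\E\{(M_{p+1}-M_p)^+\mid\F_p\}\leq o(1)(z_p\wedge1)$.

Fix $\epsilon>0$. Given $\F_p$, the event $\{\min_n\phi(x_p^n)\leq\epsilon\}$ has probability at least $q_p=1-e^{-cz_p}$, with $c=c(\epsilon)$. We discard part of it, using independent randomization, so that its probability is exactly $q_p$. Using Lemma \ref{lem:sel}(a) on this event and the last bound on its complement, we get for $p\geq p_0(\epsilon)$
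\[
\E(M_{p+1})\leq(1-q_p)\E(M_p)+2\epsilon q_p .
\]
Let $p_1=p_1(N)$ be the least $p\geq p_0$ with $N\leq\eta_p^{-2\nu}$. For $p\geq p_1$ it follows that
\[
\E(M_{p+1})\leq2\epsilon+\kappa_0\exp\Big(-c\sum_{q=p_1}^pz_q\Big).
\]
Since $\eta_p\asymp\eta_{p-1}$, we have $z_{p_1}\geq cN^{1/2}$. So the last term is below $\epsilon$ for all $p\geq p_1$ once $N$ exceeds some $N_0(\epsilon)$. For each of the finitely many other $N$ it tends to zero by \eqref{eq:series}. Thus $\E(M_{p+1})\to0$ uniformly over $2\leq N\leq\eta_p^{-2\nu}$.\qed

\subsection{Proof of Theorem \ref{thm:2}}

\subsubsection{Preliminary results}

From now on $N$ is fixed and constants may depend on it. Call $\xi_p$ \emph{collapsed} if its $N$ components are equal. Each resampling produces a collapse with conditional probability at least $N^{-N}$. Let $L_p=\lceil\log^2t_p\rceil$. By this bound and Lemma \ref{lem:sel}(b), outside an event of negligible probability given $\F_p$, every $q\geq p$ satisfies
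\begin{equation}\label{eq:regular}
\begin{gathered}
\text{one of }\xi_{q+1},\dots,\xi_{q+L_q}\text{ is collapsed},\\
M_{q+1}-M_q\leq C\min_n(\|J_q^n\|\wedge1)+t_q^{-3\iota}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:cycle}
Fix $\kappa>0$ and let $\xi_p$ be collapsed at a point $\theta$ with $\kappa\leq K(\theta)<\kappa_0$. Let $p+\tau$ be the index of the next collapse, and put $D=M_{p+\tau}-M_p$ and $\mathsf G=\{\tau\leq L_p,\ D\leq1/L_p\}$. Then $\E(e^{L_pD}\ind_{\mathsf G}\mid\F_p)\leq1$ for $p\geq p_0(\kappa)$.
\end{lemma}

\begin{proof}
We condition on $\F_p$ and write $t,k,\sigma,L,J$ for $t_p,k_p,\sigma_p,L_p,J_p^1$. For $0\leq j<L$ we have $k_{p+j}\asymp k$ and $\sigma_{p+j}\asymp\sigma$. Put $r_0=t^{-\iota}$ and
\[
\zeta=\sigma\vee\max_{j<L,\,n}\|J^n_{p+j}\|,\qquad\Psi(r)=r\min(kr,1),\qquad\psi=\E\,\Psi\{(\|J\|\vee\sigma)\wedge r_0\}.
\]
Since $\psi\geq\Psi(\sigma)\geq t^{-C}$, negligible terms are $o(\psi)$, and we omit them below. Later jumps are stochastically smaller than $J$, and $kr_0\geq1$. Therefore
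\begin{equation}\label{eq:psi}
\P(\|J\|>r_0)\leq t^\iota\psi,\qquad\E\{\Psi(\zeta);\zeta\leq r_0\}\leq NL\psi,\qquad\zeta^2\leq t^{-\iota}\Psi(\zeta)\ \text{ if }\zeta\leq r_0 .
\end{equation}
We show that $\E\{(e^{LD}-1)\ind_{\mathsf G}\}\leq0$.

\emph{Step 1: cycles with a large jump.} On $\mathsf G$ we have $e^{LD}-1\leq2LD^+$. We bound $D^+$ by the sum over $L$ blocks of the right-hand side in \eqref{eq:regular}. We then take a union bound over the $NL$ jumps that may exceed $r_0$. As $N\geq2$, each minimum in \eqref{eq:regular} can be bounded using a jump independent of the large one. Thus
\begin{equation}\label{eq:large}
\E\{(e^{LD}-1)\ind_{\mathsf G};\zeta>r_0\}\leq CL^3t^{-3\iota}\,\P(\|J\|>r_0)\leq CL^3t^{-2\iota}\psi .
\end{equation}

\emph{Step 2: linearization.} Let $\zeta\leq r_0$. Outside an event of negligible probability, $\tau\leq L$ and $\Gamma^{n,*}_{p+j}\leq L\sigma$ for all $n$ and $j<L$. All paths then stay within $2L^2\zeta$ of $\theta$, so that $|D|\leq CL^2\zeta\leq1/L$ and $\mathsf G$ holds. Let $v=\nabla K(\theta)$, for which $\|v\|\asymp1$ by Assumption \ref{A3}, and let $z_j=N^{-1}\sum_nv^\top(\xi^n_{p+j}-\theta)$. Then $D\leq z_\tau+CL^4\zeta^2$, and so
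\begin{equation}\label{eq:lin}
e^{LD}-1\leq Lz_{\tau\wedge L}+CL^6\zeta^2 .
\end{equation}

\emph{Step 3: one block.} Let $\mathcal J$ be generated by the jumps of the $L$ blocks, each known up to its sign. Then $\zeta$ is $\mathcal J$-measurable, and given $\mathcal J$ the signs are independent and uniform. Fix $j<L$, condition on $\mathcal J\vee\F_{p+j}$, and write $k'=k_{p+j}$.

Let $a_n$ be the average, and $b_n$ the last value, of $v^\top(\theta_s^n-\theta)$ over block $p+j$. On $\{\zeta\leq r_0\}$ these variables have bounded second moments, so events of negligible probability make negligible contributions. Define $e_n$ by
\[
\sum_{s\in I_{p+j}}(g_{\theta_s^n}-g_\theta)(Y_s)=-k'(a_n+e_n).
\]
By Taylor's formula and the Marcinkiewicz--Zygmund inequality, outside an event of negligible probability,
\[
|e_n|\leq CL^4\zeta^2+t^\iota k^{-1/2}L^2\zeta\leq\delta:=t^{-\iota/2}\zeta .
\]
The final weights are $W^n\propto e^{-k'(a_n+e_n)}$. Resampling is unbiased, so $z_{j+1}-z_j$ has the same conditional mean as
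\[
\Big(\frac1N\sum_na_n-z_j\Big)+\sum_n\Big(W^n-\frac1N\Big)a_n+\sum_nW^n(b_n-a_n).
\]
The first term has mean zero by symmetry.

For the second term, let $a'_n=a_n+e_n$ and $\mathsf d=\max_na_n'-\min_na_n'$. We have
\[
\sum_n\Big(W^n-\frac1N\Big)a_n'=\frac1N\sum_{n<l}(W^n-W^l)(a_n'-a_l')\leq-\frac{\mathsf d\,(1-e^{-k'\mathsf d})}{N^2}\leq-c\Psi(\mathsf d),
\]
because every summand is non-positive and the largest weight is at least $1/N$. Moreover $|W^n-1/N|\leq\min(k'\mathsf d,1)\leq CL^2\min(k\zeta,1)$ and $\Psi(|a_1-a_2|)\leq4\Psi(\mathsf d)+4\Psi(2\delta)$. The second term is therefore at most
\[
-c\Psi(|a_1-a_2|)+CL^2t^{-\iota/2}\Psi(\zeta).
\]

For the third term, let $\bar\Gamma$ be the block average of $v^\top\Gamma^n_s$. It is a combination of independent Gaussian increments with coefficients $c_i\in[0,1]$, and its variance is of order $\sigma^2$. The variable $b_n-a_n$ combines the same increments with coefficients $1-c_i$, so it is non-negatively correlated with $\bar\Gamma$. Given the jumps and the other walks, $e^{-k'a_n}/\sum_le^{-k'a_l}=\Phi(\bar\Gamma)$ for a decreasing $k'$-Lipschitz function $\Phi:\R\to[0,1]$. Hence $\E\{\Phi(\bar\Gamma)(b_n-a_n)\}\leq0$. Furthermore,
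\[
|W^n-\Phi(\bar\Gamma)|\leq\Phi(\bar\Gamma-2\delta)-\Phi(\bar\Gamma+2\delta).
\]
As a function of $\bar\Gamma$, the right-hand side is at most $4k'\delta$ and has Lebesgue integral at most $4\delta$. Its mean is thus at most $C\delta\min(k,1/\sigma)$. Since $|b_n-a_n|\leq CL\sigma$, the third term has mean at most
\[
CL\delta\min(k\sigma,1)\leq CLt^{-\iota/2}\Psi(\zeta).
\]

\emph{Step 4: conclusion.} We multiply these bounds by $\ind(\tau>j)$, which is $\F_{p+j}$-measurable, and sum over $j<L$. We keep the negative term for $j=0$ only. By \eqref{eq:psi},
\begin{equation}\label{eq:drift}
\E(z_{\tau\wedge L};\zeta\leq r_0)\leq-c\,\E\{\Psi(|a_1-a_2|);\zeta\leq r_0\}+CL^4t^{-\iota/2}\psi,
\end{equation}
where $a_1,a_2$ now refer to block $p$. Since $\xi_p$ is collapsed, $a_1-a_2$ is, given $\mathcal J$, a sum of independent symmetric variables. Two of them are $v^\top J$ and a Gaussian variable with variance of order $\sigma^2$. Such a sum is at least as large in modulus as any given summand with probability at least $1/2$. Hence
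\[
\E\{\Psi(|a_1-a_2|)\mid\mathcal J\}\geq c\{\Psi(|v^\top J|)+\Psi(\sigma)\}.
\]
The other jumps are independent of $J$, and $\P(\zeta\leq r_0)\to1$. The density of $J$ is comparable to the radial function $\eta_p^\nu(\eta_p+\|x\|)^{-\nu-d}$ and $r_0\geq\eta_p$, so
\[
\E\{\Psi(|v^\top J|);\|J\|\leq r_0\}\geq c\,\E\{\Psi(\|J\|);\|J\|\leq r_0\}\geq c\,\E\,\Psi(\|J\|\wedge r_0).
\]
The first term on the right of \eqref{eq:drift} is therefore at most $-c\psi$. By \eqref{eq:psi}--\eqref{eq:drift},
\[
\E\{(e^{LD}-1)\ind_{\mathsf G}\}\leq(-cL+CL^7t^{-\iota/2})\psi<0.\qedhere
\]
\end{proof}

Call block $q$ \emph{exceptional} if $\min_n\|J_q^n\|>L_q^{-3}$. By \eqref{eq:tails},
\begin{equation}\label{eq:exc}
\P(\text{block $q$ is exceptional})\leq C(\eta_qL_q^3)^{N\nu}=o(\eta_q^\nu).
\end{equation}

\begin{lemma}\label{lem:confine}
Let $0<\kappa<\kappa_0/5$. Given $\F_p$, the following event has negligible probability: there are $q>p'\geq p$ such that $M_{p'}\leq\kappa$, $M_q>5\kappa$, and none of the blocks $p',\dots,q-1$ is exceptional.
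\end{lemma}

\begin{proof}
We may assume \eqref{eq:regular}. List $p'$, the collapses between $p'$ and $q$, and $q$. From an entry $i$ of this list to the next, $M$ rises by at most $L_i(CL_i^{-3}+t_i^{-3\iota})\leq1/L_i<\kappa/2$. So there is a collapse $i\geq p$ with $M_i\in[2\kappa,3\kappa]$, after which the values of $M$ at successive collapses leave $[2\kappa,4\kappa)$ upwards, and $\mathsf G$ holds in every cycle until then.

Fix $i$, and follow $\exp\{L_i(M-M_i)\}$ along the successive collapses. Set it to zero when $\mathsf G$ first fails, and stop it when $M$ leaves $[2\kappa,4\kappa)$. Since $L_i\leq L_{i'}$ for $i'\geq i$, Lemma \ref{lem:cycle} and Jensen's inequality show that this is a non-negative supermartingale. It reaches $e^{\kappa L_i}$ with probability at most $e^{-\kappa L_i}$. The sum of these bounds over $i\geq p$ is negligible.
\end{proof}

\subsubsection{Proof of the theorem}

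Fix $\kappa\in(0,\kappa_0/5)$. Since $\Theta$ is bounded, \eqref{eq:tails} and Lemma \ref{lem:sel} give
\begin{equation}\label{eq:enter}
\P(M_{q+1}\leq\kappa\mid\F_q)\geq c\eta_q^\nu .
\end{equation}

(i) Fix $A>0$, and let $p'$ be the largest index with $\sum_{q=p'}^{p-1}\eta_q^\nu\geq A$. By \eqref{eq:series}, $p'\to\infty$ as $p\to\infty$. By \eqref{eq:enter}, with probability at least $1-e^{-cA}$ we have $M_q\leq\kappa$ for some $q\in(p',p]$. By \eqref{eq:exc}, the probability of an exceptional block in this range tends to zero. Lemma \ref{lem:confine} gives $\limsup_p\P(M_p>5\kappa)\leq e^{-cA}$. Hence $M_p\to0$ in probability. By \eqref{eq:tails}, $\max_n\|\theta_t^n\|\to0$ in probability, and consistency follows.

(ii) If $N\alpha\nu+\varrho>1$, the bounds in \eqref{eq:exc} are summable, so only finitely many blocks are exceptional. By \eqref{eq:enter} and the conditional Borel--Cantelli lemma, $M_q\leq\kappa$ infinitely often. Lemma \ref{lem:confine} then gives $\limsup_pM_p\leq5\kappa$ almost surely.

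If $N\alpha\nu+\varrho\leq1$, take a ball in $B_{\delta_\star}$ at positive distance from $0$. Given $\F_p$, all $N$ paths stay in it during block $p$ with probability at least $c\eta_p^{N\nu}$. By \eqref{eq:series} this happens infinitely often, almost surely.

(iii) Consider the filter for the model restricted to the ball around $\theta_\dagger$. This ball does not contain $\theta_\star$, since $\theta_\dagger$ is the maximizer on it. Let $\delta_\dagger$, $M_p^\dagger$ and $\kappa^\dagger_0$ be the analogues of $\delta_\star$, $M_p$ and $\kappa_0$, and let $\kappa<\kappa_0^\dagger/5$. For each large $p$, the original filter has $M_p^\dagger\leq\kappa$ with positive probability. Start the restricted filter from such a $\xi_p$.

Now $\sum_q\eta_q^\nu<\infty$. By \eqref{eq:tails}, \eqref{eq:exc} and Lemma \ref{lem:confine}, if $p$ is large then, with probability at least $1/2$, we have $M_q^\dagger\leq5\kappa$ and $\max_n(\|J_q^n\|+\Gamma_q^{n,*})<\delta_\dagger/4$ for all $q\geq p$. On this event all paths stay in $B_{3\delta_\dagger/4}(\theta_\dagger)$. The two filters, run with the same random variables, then coincide for ever.\qed

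\subsection{Proof of Theorem \ref{thm:3}}\label{sub:p3}

\subsubsection{Localization}

Within block $p$ we write $t=t_p$, $k=k_p$ and $h=\eta_p$, so that $kh\asymp1$ and $\sigma_p\asymp h^{1/2}$. Choose $\delta\leq1\wedge(\delta_\star/2)$ so that the expansions of Assumption \ref{A4} hold on $B_\delta$, and so that $K(\theta)\asymp\|\theta\|^2$ and $\|\nabla K(\theta)\|\asymp\|\theta\|$ there. Then $K^{1/2}$ is Lipschitz on $B_\delta$.

The \emph{localized filter} starts from $\xi_{p_0}$ and differs from the original one in three ways:
\begin{itemize}
\item $\Theta$ is replaced by $B_\delta$, and $\theta_\circ$ by $0$;
\item the jumps of block $p$ are conditioned on $\min_n\|J_p^n\|\leq h^{1/2}$;
\item whenever $\xi_p\notin B_{\delta/2}^N$, it is replaced by $(0,\dots,0)$.
\end{itemize}
We run both filters with the same observations, walks, jumps and ancestors. The localized filter redraws any jumps or ancestors that are not admissible for it.

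The condition on the jumps fails with probability $O(\eta_p^{N\nu/2})$, which is summable by \eqref{eq:series}. Almost surely $\xi_p\to0$, by Theorem \ref{thm:2}(ii), and $\Gamma_p^{n,*}\to0$. Hence the probability that the two filters have the same paths at all times after $t_{p_0}$ tends to one as $p_0\to\infty$.

On this event their estimators $\tilde\theta_s^N$ differ by at most $C$ times the total weight, in the original filter, of the paths that have left $B_\delta$. Fix a small $\delta'>0$. Almost surely, in all but finitely many blocks one path stays in $B_{\delta'}$ and $\max_n\Gamma_p^{n,*}\leq\delta'$. In such a block, a path of positive weight that leaves $B_\delta$ starts in $V_{\delta/2}$. Take the corresponding $G_j$ in Assumption \ref{A2}(b). If $\delta'$ is small then $\E(G_j+\delta'm)\leq-2c$, and for $s=t_p+u$,
\[
\E(W_s^n\mid\text{paths})\leq e^{-cu}+\P\{S_s(G_j+\delta'm)>-cu\}\leq Cu^{-2}.
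\]
This is summable in $u$, and there are $O(T^{1-\alpha})$ blocks before time $T$. The two versions of $\sum_{s\leq T}\tilde\theta_s^N$ therefore differ by $O_\P(T^{1-\alpha})$.

It thus suffices to prove the theorem for the localized filter, for each large $p_0$. We consider only this filter from now on. Let $P_p$ be the transition kernel from $\xi_p$ to $\xi_{p+1}$, and put
\[
R_p(\xi)=\max_n\{K(\xi^n)/\eta_p\}^{1/2},\qquad R=R_p(\xi_p),\qquad Z=1+h^{-1/2}\max_n\Gamma_p^{n,*}.
\]
By \eqref{eq:tails}, $Z$ has Gaussian tails uniformly in $p$.

\subsubsection{Preliminary results}

\begin{lemma}\label{lem:weight}
There is a constant $C_1$ with the following property. If $x_p^n\in B_\delta$ and $y:=K(x_p^n)^{1/2}-Rh^{1/2}\geq C_1Zh^{1/2}$, then $\E(W^n_{t+u}\mid\text{paths})\leq Ce^{-cuy^2}$ for $1\leq u\leq k$.
\end{lemma}

\begin{proof}
Some particle $l$ has $\|J_p^l\|\leq h^{1/2}$, so its path stays within $Zh^{1/2}\leq y/C_1$ of $\xi_p^l$. If $C_1$ is large, this path stays in $B_\delta$ and $K^{1/2}\leq Rh^{1/2}+y/4$ along it. We may assume that path $n$ stays in $B_\delta$ up to time $t+u$. Along it, $K^{1/2}-Rh^{1/2}\in[3y/4,5y/4]$.

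Let $r=Rh^{1/2}+y$. The $u$ independent terms of $\log(w^n_{t+u}/w^l_{t+u})$ have means at most $-cyr$ and are bounded by $Crm(Y_s)$. Since $y\leq C$, Bernstein's inequality shows that their sum exceeds $-cuyr/2$ with probability at most $2e^{-c'uy^2}$. Otherwise $W^n_{t+u}\leq e^{-cuy^2/2}$.
\end{proof}

For $\beta>0$ define $\V_p(\xi)=e^{\beta R_p(\xi)}$ if $\xi$ is collapsed, and $\V_p(\xi)=2e^{\beta R_p(\xi)}$ otherwise.

\begin{lemma}\label{lem:harris}
There is $\beta_1>0$ such that the following holds for every $\beta\in(0,\beta_1]$ and all large $p$. First, $P_p\V_{p+1}\leq\gamma_1\V_p+C_0$ for constants $\gamma_1<1$ and $C_0$. Second, there are $\lambda>0$ and $\gamma_2<1$ such that the norms $\|\mu\|_p=\int(1+\lambda\V_p)\,\dd|\mu|$ satisfy
\[
\|(\mu-\mu')P_p\|_{p+1}\leq\gamma_2\|\mu-\mu'\|_p
\]
for all probability measures $\mu,\mu'$ on $B^N_{\delta/2}$.
\end{lemma}

\begin{proof}
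\emph{Moments.} Let $\Delta=R_{p+1}(\xi_{p+1})-R$. Since $\alpha<2/3$, we have $\sup(R_{p+1}-R_p)=O(h^{-1/2}k/t)=o(1)$. A resampled particle contributes at most $yh^{-1/2}+CZ$ to $\Delta$, with $y$ as in Lemma \ref{lem:weight}. If $y\geq C_1Zh^{1/2}$, it is resampled with conditional probability at most $Ce^{-cy^2/h}$. Hence $\E(e^{\Delta}\mid\text{paths})\leq Ce^{CZ}$, and so
\begin{equation}\label{eq:UI}
\E(e^{\Delta}\mid\xi_p)\leq C .
\end{equation}

\emph{Drift.} In view of \eqref{eq:UI}, it suffices to bound $\limsup P_p\V_{p+1}(\xi)/\V_p(\xi)$ by a constant less than one along every sequence of states with $p\to\infty$ and $R\to\infty$. Along such a sequence $J_p^n=o_\P(h^{1/2})$, and with probability tending to one no path leaves $B_\delta$. Taylor's formula and Chebyshev's inequality give $\log w^n_{t_{p+1}}=c_n-X_n'+O_\P(1)$, where
\[
c_n=S_{t_{p+1}}(g_{\xi^n})-k\nabla K(\xi^n)^\top J_p^n,\qquad X_n'=\sum_{s\in I_p}\nabla K(\xi^n)^\top\Gamma_s^n .
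\]
The $X_n'$ are independent centred Gaussian variables, independent of $(c_n)$, with standard deviations of order $\{K(\xi^n)/h\}^{1/2}$.

Call $n$ \emph{high} if this last quantity is at least $R/2$. For a high $n$ the density of $X_n'$ is $O(1/R)$. So $|c_n-X_n'-\max_{l\neq n}(c_l-X_l')|\to\infty$ in probability, and the final weight satisfies $W^n\wedge(1-W^n)\to0$ in probability. With probability tending to one, therefore, either $\xi_{p+1}$ is collapsed, or no high particle is resampled and $\Delta\leq-R/4$. For $\beta<1$, uniform integrability from \eqref{eq:UI} yields
\[
\limsup e^{-\beta R}P_p\V_{p+1}(\xi)\leq\limsup\E(e^{\beta\Delta})\leq C^\beta .
\]
For small $\beta$ this is at most $3/2$, which gives the ratio $3/4$ when $\xi$ is not collapsed.

If $\xi$ is collapsed, the $c_n$ differ by $o_\P(R)$. With probability tending to one, only $n_*=\arg\min_nX_n'$ is then resampled. Concavity of the square root and Taylor's formula give
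\[
\Delta\leq X_{n_*}+o_\P(1),\qquad X_n=\frac{\nabla K(\xi^1)^\top\Gamma^n_{t_{p+1}}}{2Rh}.
\]
The pairs $(X_n,X_n')$ are i.i.d.\ and Gaussian. The variance of $X_n$ is of order one, and its correlation with $X_n'$ is at least $c$. Thus $\E(X_{n_*})\leq-c$, and $\limsup\E(e^{\beta\Delta})\leq1-c\beta+C\beta^2<1$ for small $\beta$.

\emph{Minorization.} Suppose that $R$ is bounded. Restrict to the event that all jumps are at most $h^{1/2}$ in norm and $Z\leq C$. The endpoint of $\Gamma^1$ is independent of the corresponding Gaussian bridge, so on this event $\theta^1_{t_{p+1}}$ has density at least $ch^{-d/2}$ on $B_{h^{1/2}}$. Given such paths, the log-weights have bounded means and variances. Hence all the ancestors equal $1$ with probability at least $c$. It follows that $P_p(\xi,\cdot)\geq c\,\mathsf U_p$, where $\mathsf U_p$ is the law of a state collapsed at a uniform point of $B_{h^{1/2}}$.

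\emph{Contraction.} We follow \citet{HM}. Let $\xi\neq\xi'$ and $v=\V_p(\xi)+\V_p(\xi')$, so that $\|\delta_\xi-\delta_{\xi'}\|_p=2+\lambda v$. The drift inequality gives
\[
\|(\delta_\xi-\delta_{\xi'})P_p\|_{p+1}\leq2+\lambda(\gamma_1v+2C_0).
\]
If $v\leq4C_0/(1-\gamma_1)$, the minorization allows us to subtract $2c$. With $\lambda=c/(2C_0)$ the bound becomes $2-c+\lambda\gamma_1v$. If $v$ is larger, the bound is at most $2+\lambda v(1+\gamma_1)/2$. In both cases it is at most $\gamma_2(2+\lambda v)$ for some $\gamma_2<1$. Integrating over a maximal coupling of $\mu$ and $\mu'$ completes the proof.
\end{proof}

Let $T_p=\sum_{s\in I_p}\tilde\theta_s^N$ and $\bar T_p(\xi)=\E(T_p\mid\xi_p=\xi)$. Define the reflected kernel $\check P_p(\xi,A)=P_p(-\xi,-A)$.

\begin{lemma}\label{lem:sym}
Given $\xi_p=\xi$ we have
\begin{gather*}
\E\Big\{\Big(\sum_{s\in I_p}\|\tilde\theta_s^N\|\Big)^2\Big\}\leq Ck(1+R)^2,\qquad\|\bar T_p(\xi)+\bar T_p(-\xi)\|\leq C(1+R)^4,\\
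\|P_p(\xi,\cdot)-\check P_p(\xi,\cdot)\|_{p+1}\leq Ch^{1/2}e^{C_2\beta R},
\end{gather*}
where $C_2$ does not depend on $\beta$.
\end{lemma}

\begin{proof}
The paths started from $-\xi$ have the law of the negatives of those started from $\xi$. We condition on the paths, and denote by $\check W^n_s$ the weights of the reflected ones. Let $\chi$ be the indicator that some jump exceeds $h^{1/2}$ in norm. It is independent of $Z$, and $\E(\chi)=O(h^{\nu/2})$. For a large constant $C_3$ put
\[
r_u=C_3\big\{(R+Z)h^{1/2}+\chi\,(u^{-1}\log t)^{1/2}\big\},\qquad1\leq u\leq k.
\]

Among the particles whose paths stay in $B_\delta$ up to time $t+u$, call $n$ \emph{far} if $\|x_p^n\|>r_u$, and \emph{near} otherwise. These notions are invariant under reflection, and near paths lie in $B_{2r_u}$. If there is a far particle, then $\chi=1$, and the particle $l$ in the proof of Lemma \ref{lem:weight} is near. Since $R_p(-\xi)\leq CR$, that lemma applies to both systems. For $C_3$ large and $n$ far it gives
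\begin{equation}\label{eq:far}
\E(W_{t+u}^n+\check W^n_{t+u})\leq Ct^{-4}e^{-cu\|x_p^n\|^2}.
\end{equation}
The first claim follows, because $\|\tilde\theta^N_{t+u}\|\leq2r_u+\sum_{n\text{ far}}W^n_{t+u}$ and $\sum_ur_u\leq C\Xi k^{1/2}$, where $\Xi=R+Z+\chi(\log t)^{1/2}$.

Let $\Phi$ be a product of at most $N$ weights of near particles at time $t+u$, and let $\check\Phi$ be the same product in the reflected system. By \eqref{eq:far}, removing the far particles from the normalization changes their means by $O(t^{-4})$. After this removal, $\Phi$ is a function of the sum of the $u$ independent vectors $(g_{\theta_s^n}(Y_s))_{n\text{ near}}$, with bounded derivatives up to order three. The same function of the sum of the vectors $(g_{-\theta_s^n}(Y_s))_{n\text{ near}}$ gives $\check\Phi$.

By Assumption \ref{A4}, the first and second moments of corresponding vectors differ by $O(r_u^3)$, and their third absolute moments are $O(r_u^3)$. Replacing the vectors one at a time, and expanding to second order at each replacement, we get
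\begin{equation}\label{eq:lind}
|\E(\Phi)-\E(\check\Phi)|\leq Cur_u^3+Ct^{-4}.
\end{equation}

Apply \eqref{eq:lind} to single weights. Together with \eqref{eq:far} it gives
\[
\sum_{u=1}^k\Big\|\sum_n\E(W^n_{t+u}-\check W^n_{t+u})\,\theta^n_{t+u}\Big\|\leq C\sum_{u=1}^k(ur_u^4+t^{-4})\leq C\{(R+Z)^4+\chi\log^3t\}.
\]
Averaging over the paths proves the second claim.

For the third claim take $u=k$, and note that $r_k\leq C\Xi h^{1/2}$. A given vector of ancestors leads to opposite states in the two systems, and its probability is the mean of a product of $N$ weights. By \eqref{eq:lind}, the vectors of near particles contribute at most $Ch^{1/2}\Xi^3e^{C\beta\Xi}$ to the norm. For any other vector, let $n$ be its far particle with the largest $\|x_p^n\|$. Then $\V_{p+1}\leq C\exp(C\beta\|x_p^n\|h^{-1/2})$, so the vector contributes $O(t^{-4})$ by \eqref{eq:far}. If all weights vanish, both systems move to $0$. It remains to average over the paths, using $\E(\chi)\exp\{C(\log t)^{1/2}\}=O(1)$.
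\end{proof}

\subsubsection{Proof of the theorem}

The drift inequality with $\beta=\beta_1$ gives $\sup_p\E\{e^{\beta_1R_p(\xi_p)}\}<\infty$. Together with \eqref{eq:tails}, this proves that $\max_n\|\theta_t^n\|=O_\P(h_t^{1/2})$.

Now fix $\beta$ so small that $\V_p(\xi_p)^2$ and $e^{C_2\beta R_p(-\xi_p)}$ have bounded means. Let $\mu_p$ and $\check\mu_p$ be the laws of $\xi_p$ and $-\xi_p$. Then
\[
\mu_{p+1}-\check\mu_{p+1}=(\mu_p-\check\mu_p)P_p+\check\mu_p(P_p-\check P_p).
\]
Lemmas \ref{lem:harris} and \ref{lem:sym} give $\|\mu_{p+1}-\check\mu_{p+1}\|_{p+1}\leq\gamma_2\|\mu_p-\check\mu_p\|_p+C\eta_p^{1/2}$. Since $\eta_{p+1}/\eta_p\to1$, it follows that $\|\mu_p-\check\mu_p\|_p=O(\eta_p^{1/2})$. By Lemma \ref{lem:sym} we have $\|\bar T_p\|\leq Ck_p^{1/2}\V_p$, and so
\[
2\E(T_p)=\int\{\bar T_p(\xi)+\bar T_p(-\xi)\}\,\mu_p(\dd\xi)+\int\bar T_p\,\dd(\mu_p-\check\mu_p)=O(1).
\]

For $q>p$, Lemma \ref{lem:harris} also gives
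\[
\|\E(T_q\mid\F_{p+1})-\E(T_q)\|\leq Ck_q^{1/2}\gamma_2^{q-p}\,\V_{p+1}(\xi_{p+1}).
\]
The variable $T_p$ is $\F_{p+1}$-measurable and $\E\|T_p\|^2\leq Ck_p$. Hence $\|\mathrm{Cov}(T_p,T_q)\|\leq C(k_pk_q)^{1/2}\gamma_2^{q-p}$.

Sum $T_p$ over the $O(t^{1-\alpha})$ blocks $p\geq p_0$ completed by time $t$. The sum has mean $O(t^{1-\alpha})$ and variance $O(\sum_pk_p)=O(t)$. The incomplete block contributes $O_\P(t^{\alpha/2})$ by Lemma \ref{lem:sym}, and the times up to $t_{p_0}$ contribute $O(1)$. Therefore
\[
\sum_{s\leq t}\tilde\theta_s^N=O_\P(t^{1/2}+t^{1-\alpha}),
\]
and division by $t$ completes the proof.\qed

\end{document}
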